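# Merging Characterizes the Equivalence of Chains of Exponential Family Regressions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A chain model is a product of regressions, each describing one part of the data given the earlier parts. Different chains may define the same family of distributions. For directed acyclic graphs (DAGs) and chain graphs, this ambiguity is accounted for by a local merging operation. We prove the same for all chains of exponential family regressions, assuming that the distributions have common null sets, that every regression has its full natural parameter space, and that no parameter is shared between regressions. The sample space and the sufficient statistics are arbitrary. Two chains define the same model if and only if they are connected by mergings and splittings, and every equivalence class has a unique coarsest element, characterized by a local condition. Two finite-dimensional regressions can be merged exactly when the log-normalizing function of the later one is linear in its parameter, modulo the terms of the earlier one. On a finite sample space, the coarsest chain can be computed from the curvature of the model at a generic point. We deduce an explicit arrow reversal rule for discrete Bayesian networks with arbitrary logit designs containing an intercept, including networks with context-specific independence. A counterexample shows that the corresponding statement for inclusion of models fails in this generality.

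Key words: alternating projections, chain graph, context-specific independence, cut, directed acyclic graph, exponential family, merging, model equivalence

## 1. Introduction

Many multivariate models are built as a sequence of regressions. The sequence is often given a causal reading, although different sequences may produce the same family of distributions. It is therefore important to know when this happens and to have a canonical representative of each equivalence class.

For models defined by conditional independence the problem is well understood. Verma & Pearl (1991) characterized the Markov equivalence of DAGs, and Chickering (1995) showed that equivalent DAGs are connected by reversals of *covered* arrows. Frydenberg (1990) treated chain graphs (CGs) and proved that every class has a largest element. Studený (2004) and Roverato (2005) constructed canonical representatives by *merging* chain components, and Studený *et al.* (2009) studied merging together with its inverse, *splitting*. In particular, Roverato showed that two versions of one local rule serve for DAGs, CGs with no flags and general CGs.

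The regressions fitted in practice are seldom described by conditional independence alone. Examples are:

- the regressions for mixed variables of Lauritzen & Wermuth (1989);
- log-linear regressions with restricted interactions (Asmussen & Edwards, 1983; Javidian *et al.*, 2018);
- chains of Poisson, logistic, Gaussian and other blocks (Yang *et al.*, 2014);
- probability tables with tied rows (Chickering *et al.*, 1997).

For such models Markov equivalence of the graphs is in general neither necessary nor sufficient for equivalence, and the literature proceeds one family at a time. Didelez & Edwards (2004) gave conditions for decomposing conditional Gaussian regressions, and Mishra & Mitra (2026) studied identifiability for ordinal and exponential family nodes. Pensar *et al.* (2015) and Duarte & Solus (2021) compared context-specific models through the DAGs of their contexts. Closest to our aim, Görgen & Smith (2018) connected equivalent staged trees by two operations called swaps and resizes.

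In this paper we show that merging accounts for equivalence in all these families, and between different families, provided that the regressions are full exponential families with unrelated parameters. No graph and no faithfulness theorem is needed. The proof rests on the fact that the *cuts* of a closed model, in the sense of Barndorff-Nielsen (1978), are closed under intersection, and that so are the exponential family regressions between cuts.

Several ingredients have precedents. Burkholder (1961) used alternating conditional expectations to intersect sufficient σ-fields, and Diaconis *et al.* (2010) describe their connection with the Gibbs sampler. Exponential families specified through their conditionals go back to Besag (1974) and Arnold & Strauss (1991). The order of our operations follows Chickering (1995) and Peña (2011), and intersecting two chains is the device used in the Jordan–Hölder theorem.

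Section 2 sets out the framework, and section 3 proves the existence of the coarsest chain. Section 4 contains the characterization of equivalence and the merging rule. The construction on finite sample spaces is given in section 5 and the application to Bayesian networks in section 6.

## 2. Preliminaries

### 2.1. Fields and cuts

Let $(\Omega,\mathcal A,\mu)$ be a probability space and let $\mathcal P$ be the set of probability measures with the same null sets as $\mu$. A *model* is a non-empty subset of $\mathcal P$. It is *closed* if it contains every element of $\mathcal P$ that is a total variation limit of its members. We write $fQ$ for the measure with density $f$ with respect to $Q$.

A *field* is a sub-σ-field of $\mathcal A$ containing all null sets. The smallest field is denoted by $\mathcal O$ and intersection by $\wedge$. We write $L^0(\mathcal F)$ for the space of real $\mathcal F$-measurable functions, up to null sets, with the topology of convergence in probability. For $P,R\in\mathcal P$ put

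$$\ell_{\mathcal F}(P,R)=\log E_R\Big(\frac{dP}{dR}\,\Big|\,\mathcal F\Big),\qquad P\circ_{\mathcal F}R=e^{\ell_{\mathcal F}(P,R)}R .$$

Thus $\ell_{\mathcal F}$ is the log-likelihood ratio of the marginals on $\mathcal F$. The measure $P\circ_{\mathcal F}R$ combines the marginal of $P$ on $\mathcal F$ with the conditional law of $R$ given $\mathcal F$.

**Definition 1**

*A field $\mathcal F$ is a* cut *of a model $\mathcal M$ if $P\circ_{\mathcal F}R\in\mathcal M$ for all $P,R\in\mathcal M$.*

Elementary properties of these notions are collected as *R.1*–*R.5* in appendix A.

### 2.2. Chains of regressions

Fix a family $\mathbb L$ of fields that contains $\mathcal O$ and $\mathcal A$ and is closed under arbitrary intersections. One choice is the family of all fields. Another is available when $\mu$ is a product measure on $\times_{v\in V}\mathcal X_v$: the *coordinate fields* $\mathcal F_A$ generated by the subvectors $X_A$. Indeed $\mathcal F_A\wedge\mathcal F_B=\mathcal F_{A\cap B}$ by Fubini's theorem.

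A *chain* $\mathbf F$ is a sequence $\mathcal A=\mathcal F_0\supseteq\mathcal F_1\supseteq\cdots$ in $\mathbb L$ with $\mathcal F_k=\mathcal O$ for some $k$. The least such $k$ is its *length*. The numbering starts from the final responses, and repetitions are allowed.

**Definition 2**

*A* specification *consists of a chain $\mathbf F$, a base $Q\in\mathcal P$ and closed linear spaces $L_j$ with $L^0(\mathcal F_{j+1})\subseteq L_j\subseteq L^0(\mathcal F_j)$. It defines the* chain model

$$\mathcal M=\{P\in\mathcal P:\ \ell_{\mathcal F_j}(P,Q)\in L_j\text{ for all }j\}.\tag{1}$$

*We then call $\mathbf F$ a* chain of $\mathcal M$. *Two specifications are* equivalent *if they define the same model.*

Taking differences in (1), the members of $\mathcal M$ are the measures

$$e^{u_0+\cdots+u_{k-1}}Q,\qquad u_j\in L_j,\quad E_Q(e^{u_j}\mid\mathcal F_{j+1})=1.$$

The conditional laws of $\mathcal F_j$ given $\mathcal F_{j+1}$ that arise in this way form the $j$th *regression*. We do not distinguish between specifications with the same chain and the same regressions.

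A regression is *parametric* if $L_j$ is spanned by $L^0(\mathcal F_{j+1})$ and a finite vector of statistics $t$, which we take to be linearly independent modulo $L^0(\mathcal F_{j+1})$. In this case

$$u_j=\theta\cdot t-\kappa(\theta),\qquad \kappa(\theta)=\log E_Q(e^{\theta\cdot t}\mid\mathcal F_{j+1}),\tag{2}$$

where $\theta$ takes every value for which $\kappa(\theta)$ is almost surely finite. Gaussian regressions, generalized linear models with canonical link, conditional Gaussian regressions and conditional log-linear models all have this form. No restriction is placed on $t$, and $\Omega$ need not be a product, so tied parameters within a regression and structural zeros are allowed.

The next notion describes a regression in terms of the model alone.

**Definition 3**

*A* link *of a model $\mathcal M$ is a triple $(\mathcal F,\mathcal F',L)$, where $\mathcal F\supseteq\mathcal F'$ are cuts and $L$ is a closed linear space with $L^0(\mathcal F')\subseteq L\subseteq L^0(\mathcal F)$, such that*

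*(a) $\ell_{\mathcal F}(P,Q)\in L$ for all $P,Q\in\mathcal M$;*

*(b) $e^uQ\in\mathcal M$ whenever $Q\in\mathcal M$, $u\in L$ and $E_Q(e^u\mid\mathcal F')=1$.*

Every cut $\mathcal F$ gives a *trivial link* $(\mathcal F,\mathcal F,L^0(\mathcal F))$.

**Proposition 1**

*A specification with base $Q\in\mathcal M$ defines $\mathcal M$ if and only if every $(\mathcal F_j,\mathcal F_{j+1},L_j)$ is a link of $\mathcal M$.*

*Proof.* See the appendix.

## 3. The coarsest chain

Call $R\in\mathcal P$ *compatible with $\mathcal F$* if $P\circ_{\mathcal F}R\in\mathcal M$ for all $P\in\mathcal M$. The measure $R$ itself need not belong to $\mathcal M$.

**Lemma 1**

*Let $\mathcal M$ be closed. If $R$ is compatible with every field of a non-empty family $(\mathcal F_\alpha)$, then it is compatible with $\bigwedge_\alpha\mathcal F_\alpha$.*

*Proof.* Let $C=\{f\in L^1(R): fR\in\mathcal M\}$ and $E_{\mathcal F}=E_R(\cdot\mid\mathcal F)$. Compatibility with $\mathcal F$ means that $E_{\mathcal F}C\subseteq C$. As $\mathcal M$ is closed, $C$ contains every almost surely positive $L^1$ limit of its elements.

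Consider two fields $\mathcal F$ and $\mathcal G$. The powers of a product of two orthogonal projections converge strongly to the projection onto the intersection of their ranges (von Neumann, 1950). Since fields contain all null sets, this gives

$$(E_{\mathcal F}E_{\mathcal G})^nf\to E_{\mathcal F\wedge\mathcal G}f$$

in $L^2(R)$ for square integrable $f$. These functions are dense in $L^1(R)$ and conditional expectations are contractions, so convergence holds in $L^1(R)$ for all integrable $f$. If $f\in C$, every iterate is in $C$ and the limit is positive. Hence the limit is in $C$.

Finite families follow by induction. For an arbitrary family, the finite intersections give a decreasing net of projections, which converges strongly to the projection onto the intersection of the ranges. The same argument applies to this limit. ∎

We can now prove the result on which the rest of the paper depends.

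**Theorem 1**

*Let $\mathcal M$ be a closed model.*

*(i) Every intersection of cuts is a cut.*

*(ii) If $(\mathcal F_\alpha,\mathcal F'_\alpha,L_\alpha)$ is a non-empty family of links, then $(\bigwedge\mathcal F_\alpha,\ \bigwedge\mathcal F'_\alpha,\ \bigcap L_\alpha)$ is a link.*

*Proof.* (i) A field is a cut exactly when every member of $\mathcal M$ is compatible with it, so lemma 1 applies.

(ii) Denote the triple by $(\mathcal H,\mathcal H',L)$. Both fields are cuts by (i), and $L$ is a closed space between $L^0(\mathcal H')$ and $L^0(\mathcal H)$.

Let $P,Q\in\mathcal M$. Then $P\circ_{\mathcal H}Q\in\mathcal M$, and by *R.1*

$$\ell_{\mathcal H}(P,Q)=\ell_{\mathcal F_\alpha}(P\circ_{\mathcal H}Q,\,Q)\in L_\alpha$$

for every $\alpha$. This proves (a).

For (b), let $Q\in\mathcal M$ and $u\in L$ satisfy $E_Q(e^u\mid\mathcal H')=1$, and put $R=e^uQ$. The function $u_\alpha=u-\log E_Q(e^u\mid\mathcal F'_\alpha)$ lies in $L_\alpha$, so that $R_\alpha=e^{u_\alpha}Q\in\mathcal M$. The density $dR/dR_\alpha$ is $\mathcal F'_\alpha$-measurable. Therefore

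$$P\circ_{\mathcal F'_\alpha}R=P\circ_{\mathcal F'_\alpha}R_\alpha\in\mathcal M\qquad\text{for all }P\in\mathcal M.$$

Thus $R$ is compatible with every $\mathcal F'_\alpha$ and, by lemma 1, with $\mathcal H'$. Finally, $R$ and $Q$ agree on $\mathcal H'$, so $R=Q\circ_{\mathcal H'}R\in\mathcal M$. ∎

We say that $\mathbf G$ is *coarser* than $\mathbf F$ if $\mathcal G_j\subseteq\mathcal F_j$ for all $j$, and we write $\mathbf F\wedge\mathbf G$ for the termwise intersection. The next theorem plays the part of Frydenberg's theorem on the largest CG.

**Theorem 2**

*The chains of a chain model $\mathcal M$ are closed under arbitrary termwise intersections. Hence $\mathcal M$ has a unique coarsest chain $\mathbf F^\wedge$, and this chain has minimal length. Moreover, $\mathcal F^\wedge_{j+1}$ is the smallest $\mathcal H\in\mathbb L$ for which there is a link $(\mathcal F_j^\wedge,\mathcal H,L)$.*

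*Proof.* By *R.3*, $\mathcal M$ is closed and all its specifications can be given a common base. The first two assertions follow from theorem 1 and proposition 1.

Let $(\mathcal F_j^\wedge,\mathcal H,L)$ be a link with $\mathcal H\in\mathbb L$, and let $\mathbf F$ be any chain of $\mathcal M$. Intersecting the links of $\mathbf F$ with the trivial link at $\mathcal H$ shows that

$$\mathcal F_0^\wedge,\ldots,\mathcal F_j^\wedge,\ \mathcal H,\ \mathcal H\wedge\mathcal F_1,\ \mathcal H\wedge\mathcal F_2,\ldots$$

is a chain of $\mathcal M$. Hence $\mathcal F^\wedge_{j+1}\subseteq\mathcal H$. ∎

## 4. Characterization of equivalence and of $\mathbf F^\wedge$

A field $\mathcal F_j$ separates two consecutive regressions, just as a meta-arrow of a CG separates two chain components.

**Definition 4**

*Let $\mathbf F$ be a chain of $\mathcal M$ and let $j\ge1$. A* merging *deletes $\mathcal F_j$, and a* shift *replaces $\mathcal F_j$ by a strictly smaller field. In both cases the result is required to be a chain of $\mathcal M$. A* splitting *is the inverse of a merging.*

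These operations are local. A merging or a shift rewrites the conditional model of $\mathcal F_{j-1}$ given $\mathcal F_{j+1}$ and leaves every other regression unchanged.

A shift from $\mathcal F_j$ to $\mathcal H$ is a splitting followed by a merging. Indeed, intersecting the link from $\mathcal F_{j-1}$ to $\mathcal H$ with the trivial link at $\mathcal F_j$ gives a link from $\mathcal F_j$ to $\mathcal H$. We may therefore insert $\mathcal H$ first and then delete $\mathcal F_j$.

**Theorem 3**

*Two specifications are equivalent if and only if they are connected by a finite sequence of mergings and splittings. More precisely, if $\mathbf F$ and $\mathbf G$ are chains of the same model and $\mathbf F$ has length $k$, then at most $k(k-1)/2$ shifts lead from $\mathbf F$ to $\mathbf F\wedge\mathbf G$. If the regressions of one specification are parametric, so are all the regressions encountered.*

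*Proof.* The operations preserve the model, so it is enough to construct the shifts.

Let $\varphi$ be a function on the non-negative integers with $\varphi(0)=0$ and $\varphi(j+1)-\varphi(j)\in\{0,1\}$. Each pair $\mathcal G_{\varphi(j)},\mathcal G_{\varphi(j+1)}$ carries a link, possibly trivial. By theorem 1 and proposition 1, the fields $\mathcal F_j\wedge\mathcal G_{\varphi(j)}$ form a chain of the model. For $\varphi=0$ this chain is $\mathbf F$, and for $\varphi(j)=\min(j,k-1)$ it is $\mathbf F\wedge\mathbf G$.

For $r=0,\ldots,k-2$ we pass from $\min(j,r)$ to $\min(j,r+1)$ as follows. First raise $\varphi(j)$ by one for all $j\ge k$, which does not alter the chain. Then raise $\varphi(j)$ by one for $j=k-1,\ldots,r+1$ in turn. The increments of $\varphi$ stay in $\{0,1\}$, and each step either changes nothing or is a shift. There are $k(k-1)/2$ such steps.

By symmetry, shifts also lead from $\mathbf G$ to $\mathbf F\wedge\mathbf G$. The last assertion is *R.5*. ∎

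It remains to say when a merging is possible. Consider consecutive fields $\mathcal F\supseteq\mathcal F'\supseteq\mathcal F''$ of a specification. Let $L$ be the space of the regression of $\mathcal F$ on $\mathcal F'$, and $L'$ that of $\mathcal F'$ on $\mathcal F''$. Assume that the former regression is parametric, with $\kappa$ as in (2). We borrow a term from Roverato (2005).

**Definition 5**

*The field $\mathcal F'$ is* insubstantial *if $\kappa$ is linear modulo $L'$, that is, if*

$$\sum_i c_i\theta_i=0\quad\text{implies}\quad\sum_i c_i\kappa(\theta_i)\in L'$$

*for every finite collection of parameter values $\theta_i$ and real numbers $c_i$.*

**Theorem 4**

*Suppose that the regression of $\mathcal F$ on $\mathcal F'$ is parametric. Then $\mathcal F'$ can be deleted by a merging if and only if it is insubstantial. The merged regression has the space*

$$K=L'+\operatorname{span}_\theta\{\theta\cdot t-\kappa(\theta)\},$$

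*and $K\cap L^0(\mathcal F')=L'$.*

*Proof.* See the appendix.

Three examples illustrate the rule.

1. For a meta-arrow $A\Rightarrow B$ of a discrete CG, Roverato requires that $\mathrm{pa}(B)\cap A$ be complete and that each of its vertices be a child of every vertex of $\mathrm{pa}(B)\setminus A$. This places every function of $X_{\mathrm{pa}(B)}$, and hence every $\kappa(\theta)$, in $L'$.
2. Let $N$ be Poisson and let $Y$ given $N$ be binomial with index $N$. Then $\kappa(\theta)$ is a multiple of $N$, so the regressions merge. Splitting at $Y$ gives the representation by independent Poisson variables $Y$ and $N-Y$.
3. Let $X$ be Gaussian and let $Y$ follow a logistic regression on $X$. For a non-zero slope, $\kappa(2\theta)-2\kappa(\theta)$ is bounded and non-constant. It is therefore not quadratic in $X$, and the regressions do not merge.

The coarsest chain can be recognized by examining two regressions at a time.

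**Theorem 5**

*A chain of $\mathcal M$ equals $\mathbf F^\wedge$ if and only if it admits no shift. If $\mathbb L$ is finite, applying shifts in any order leads to $\mathbf F^\wedge$.*

*Proof.* Necessity. A shift would produce a chain strictly coarser than $\mathbf F^\wedge$.

Sufficiency. If $\mathbf F\ne\mathbf F^\wedge$, theorem 3 with $\mathbf G=\mathbf F^\wedge$ provides at least one shift.

Shifts make the chain strictly coarser and never increase its length, so they terminate when $\mathbb L$ is finite. ∎

**Corollary 1**

*A chain model is a single full exponential family, in the sense of having a chain of length at most one, if and only if its regressions can be merged one after another, starting from the earliest.*

*Proof.* Take $\mathcal G_1=\mathcal O$ in the proof of theorem 3. The first round replaces $\mathcal F_{k-1},\ldots,\mathcal F_1$ by $\mathcal O$ in turn. The converse is immediate. ∎

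## 5. Construction of $\mathbf F^\wedge$ on a finite sample space

Let $\Omega$ be finite, let $\mu$ have full support and let $\mathbb L$ consist of all fields, which we identify with partitions. Collecting the parameters in (2) gives an analytic parametrization $P_\theta$, $\theta\in\mathbb R^d$, of $\mathcal M$, with probability function $p_\theta$.

Let $T_\theta$ be the span of the scores $\partial_i\log p_\theta$ and let $\Pi_\theta$ be the orthogonal projection onto $T_\theta$ in $L^2(P_\theta)$. Put

$$N_\theta=\operatorname{span}_{i,j}\{(I-\Pi_\theta)\,\partial_i\partial_j\log p_\theta\}.$$

Up to constants, $N_\theta$ consists of the directions of statistical curvature in the sense of Efron (1975).

**Theorem 6**

*Let $\mathcal M$ be a chain model on a finite sample space. For all $\theta$ outside a Lebesgue null set, the following hold for every field $\mathcal H$.*

*(i) $\mathcal H$ is a cut if and only if $\Pi_\theta L^0(\mathcal H)\subseteq L^0(\mathcal H)$.*

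*(ii) There is a link $(\mathcal A,\mathcal H,L)$ if and only if, in addition, $N_\theta\subseteq L^0(\mathcal H)$.*

*Proof.* See the appendix.

This gives a construction that needs no search over partitions.

1. Draw $\theta$ from a distribution with a density. Let $\mathcal H$ be the partition generated by the functions in $N_\theta$.
2. Refine $\mathcal H$ by the functions $\Pi_\theta1_E$, where $E$ runs over its cells. Repeat until nothing changes.
3. Record $\mathcal H$. If $\mathcal H\neq\mathcal O$, return to step 1 with the marginal model on $\mathcal H$, which has fields $\mathcal F_j\wedge\mathcal H$ and spaces $L_j\cap L^0(\mathcal H)$.

Step 2 ends at the smallest field satisfying both conditions of theorem 6. By theorem 2 and *R.4*, the recorded fields are $\mathcal F_1^\wedge,\mathcal F_2^\wedge,\ldots$ with probability one.

Each loop runs at most $|\Omega|$ times. The scores are the conditionally centred statistics. The second derivatives are minus their conditional covariances within a regression, and vanish across regressions. Given the sampled distributions, the number of exact arithmetic operations and comparisons is therefore polynomial in $|\Omega|$.

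For instance, let $a\to c\leftarrow b$ be binary with unrestricted tables. Then $N_\theta$ is spanned by $1$ and $(X_a-EX_a)(X_b-EX_b)$, and the procedure returns $\mathcal A\supset\mathcal F_{\{a,b\}}\supset\mathcal O$.

## 6. Bayesian networks

Let $\mu$ be a product measure and let $\mathbb L$ be the family of coordinate fields. An ordering of $V$ is *admissible* for a model if the fields of its initial segments are cuts. This says that the model is a product of freely varying univariate regressions, which need not be exponential families.

**Theorem 7**

*Consider two admissible orderings of a closed model.*

*(i) They are connected, through admissible orderings, by transpositions of consecutive vertices. The sequence depends only on the two orderings and transposes no pair twice.*

*(ii) If both orderings are chains of the model, every transposition is a merging followed by a splitting. Whenever $v$ has predecessors $A$, its regression has the space $L_v\cap L^0(\mathcal F_{A\cup\{v\}})$. Here $L_v$ is the space of $v$ in one of the two given specifications, in which $A$ also precedes $v$.*

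*Proof.* Let $A_i$ and $B_r$ be the initial segments of the two orderings, and let $w_r$ be the last vertex of $B_r$. Starting from the first ordering, for $r=|V|,\ldots,2$ move $w_r$ to the right until it reaches position $r$. No pair is transposed twice. Every initial segment encountered has the form $A_i\cap B_r$, and so gives a cut by theorem 1.

When $w_r$ passes the last vertex of $A_i$, the segment $A_{i-1}\cap B_r$ is replaced by $A_i\cap B_{r-1}$. Both lie between $A_{i-1}\cap B_{r-1}$ and $A_i\cap B_r$. In case (ii), the diagonal of this square is the intersection of a link of each specification. Each side is the intersection of a link of one specification with a trivial link. Theorem 1 and proposition 1 complete the proof. ∎

We now make the transpositions explicit for discrete variables, each with at least two levels. Write $\mathbb R^A$ for the space of functions of $x_A$, and $S\otimes\mathbb R^v$ for the span of products of a member of $S$ with a function of $x_v$.

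A *logit network* consists of an ordering and, for every $v$, a linear space $S_v$ of functions of its predecessors that contains the constants. The log-odds of the levels of $X_v$ against a reference level range freely over $S_v$. With uniform base and predecessors $A$, this is the regression with $L_v=\mathbb R^A+S_v\otimes\mathbb R^v$. The *design* $S_v$ is otherwise arbitrary.

**Definition 6**

*Let $a$ immediately precede $b$, and let $C$ be the set of predecessors of $a$. The pair $(a,b)$ is* covered *if there are subspaces $S,D\subseteq\mathbb R^C$ and disjoint non-empty sets $E_1,\ldots,E_r\subseteq\mathcal X_C$, $r\ge0$, such that*

*(a) $S_b=S+D\otimes\mathbb R^a$, and $D$ lies in the span of the indicators $1_{E_i}$;*

*(b) both $S_a$ and $S$ contain every $1_{E_i}$, and their members are constant on every $E_i$.*

*Its* reversal *puts $b$ before $a$, with designs $S'_b=S$ and $S'_a=S_a+D\otimes\mathbb R^b$.*

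The reversal is well defined. Indeed $S=S_b\cap\mathbb R^C$, and $D$ is spanned by the differences of members of $S_b$ between two levels of $X_a$. The case $r=0$ is the exchange of two vertices with no arrow between them.

**Theorem 8**

*Two logit networks on the same $n$ finite variables are equivalent if and only if one is obtained from the other by reversals of covered pairs. At most $n(n-1)/2$ reversals are needed, in a sequence determined by the two orderings.*

*Proof.* See the appendix.

Equivalence is thus decided by attempting the transpositions of theorem 7 and comparing the final designs.

Call a logit network *context-specific* if every $S_v$ consists of all functions that are constant on the cells of some partition. These are the Bayesian networks in which arbitrary sets of rows of each probability table are tied.

**Corollary 2**

*In a context-specific network, $(a,b)$ is covered if and only if there are cells $E_1,\ldots,E_r$ of $a$ such that every $E_i\times\{x_a\}$ is a cell of $b$ and every other cell of $b$ has the form $E\times\mathcal X_a$. Its reversal is again context-specific. Hence equivalent context-specific networks are connected by reversals within this class.*

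*Proof.* Suppose that $(a,b)$ is covered, and discard the sets $E_i$ on which $D$ vanishes. By (b), the remaining ones are cells of $a$. As $S_b$ is closed under products, it contains the indicator of each $E_i\times\{x_a\}$. Its members are constant on this set, which is therefore a cell of $b$. Outside the sets $E_i$, the members of $S_b$ do not depend on $x_a$.

Conversely, let $D$ be the span of the $1_{E_i}$, and let $S$ be the span of $D$ and the $1_E$. After reversal, the cells of $b$ are the sets $E_i$ and $E$. The cells of $a$ are the sets $E_i\times\{x_b\}$, together with $E'\times\mathcal X_b$ for each other former cell $E'$ of $a$. ∎

For unrestricted tables and an arrow $a\to b$, the condition becomes $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$, which is the rule of Chickering (1995). With tied rows, other arrows become reversible. Suppose that when $X_c=0$ the vertex $a$ depends only on $p$, and $b$ only on $q$. Suppose that when $X_c=1$ the vertex $a$ has no further parent, and $b$ depends only on $a$. Then $(a,b)$ is covered with $E_1=\{x_c=1\}$, although $a\to b\leftarrow q$ is an immorality.

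## 7. Discussion

The merging theory of CGs rests on two properties of the models: the regressions vary freely, and each is a full exponential family. Together with common null sets, these give a canonical representative, a local characterization of it and a transformational description of every equivalence class. The representative is a chain, and we make no claim about a largest graph. Parameters shared between different regressions, such as a common error variance, are outside the framework.

It is natural to ask about inclusion as well as equality. Chickering (2002) proved Meek's conjecture that nested DAG models are connected by reversals and edge additions, and Peña (2011) extended this to CGs. In our setting, the counterpart of an edge addition is an *extension*, which enlarges some of the spaces $L_j$ and keeps the chain. The corresponding statement is false.

**Proposition 2**

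*On a sample space with seven points there are chain models $\mathcal M\subset\mathcal M'$ such that no sequence of mergings, splittings and extensions leads from $\mathcal M$ to $\mathcal M'$, even when all fields are allowed.*

*Proof.* See the appendix.

Theorems on inclusion must therefore use special properties of the regressions, whereas the theorem on equality does not.

## Appendix

### Appendix A: Some properties of cuts and chain models

*R.1* We have $\ell_{\mathcal F}(P,R)=\ell_{\mathcal F}(P,Q)+\ell_{\mathcal F}(Q,R)$. The measure $P\circ_{\mathcal F}R$ agrees with $P$ on $\mathcal F$, and $\ell_{\mathcal H}(P\circ_{\mathcal F}R,R)=\ell_{\mathcal F}(P,R)$ for $\mathcal H\supseteq\mathcal F$. If $dR/dR'$ is $\mathcal F$-measurable, then $P\circ_{\mathcal F}R=P\circ_{\mathcal F}R'$.

*R.2* The map $P\mapsto\ell_{\mathcal F}(P,Q)$ is continuous from $\mathcal P$ to $L^0(\mathcal F)$. The sum of a closed subspace of $L^0(\mathcal A)$ and a finite-dimensional one is closed.

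*R.3* A chain model is closed, any of its members can serve as base, and every $\mathcal F_i$ is a cut.

*R.4* Let $\mathcal H$ be a cut of $\mathcal M$. The cuts and links of $\mathcal M$ contained in $\mathcal H$ are exactly those of the marginal model on $\mathcal H$.

*R.5* If $\mathcal M$ has a specification with parametric regressions, then the regression of every link of $\mathcal M$ is parametric.

*R.1* follows from the chain rule for densities. The first part of *R.2* holds because conditional expectation is an $L^1$ contraction and the limiting density is positive. The second part holds in every Hausdorff topological vector space.

The first two parts of *R.3* follow from *R.2* and *R.1*. For the third, let $P,R\in\mathcal M$ and $P'=P\circ_{\mathcal F_i}R$. For $j\ge i$ we have $\ell_{\mathcal F_j}(P',Q)=\ell_{\mathcal F_j}(P,Q)\in L_j$. For $j<i$ we have $\ell_{\mathcal F_j}(P',Q)=\ell_{\mathcal F_i}(P,R)+\ell_{\mathcal F_j}(R,Q)\in L_j$.

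For *R.4*, let $fR\in\mathcal P$ with $R\in\mathcal M$ and $f\in L^0(\mathcal H)$. If $fR$ agrees on $\mathcal H$ with some $P\in\mathcal M$, then $fR=P\circ_{\mathcal H}R\in\mathcal M$. So $fR$ is in $\mathcal M$ exactly when its marginal is in the marginal model. The measures tested in definitions 1 and 3 all have this form.

For *R.5*, let the specification have $d$ parameters in total. They define an injection $\mathcal M\to\mathbb R^d$, which is continuous by *R.2*. Given a link $(\mathcal F,\mathcal F',L)$, let $U=\{u\in L:E_Q(e^u\mid\mathcal F')=1\}$. Suppose that $u_1,\ldots,u_{d+1}\in U$ are linearly independent modulo $L^0(\mathcal F')$. For $s_i>0$ with $\sum s_i<1$, the function $\exp\sum s_iu_i$ is dominated by the integrable function $1+\sum e^{u_i}$. Normalizing it given $\mathcal F'$ yields a member $P_s$ of $\mathcal M$.

The map $s\mapsto P_s$ is injective, and it is continuous by dominated convergence and Scheffé's lemma. We obtain a continuous injection of an open subset of $\mathbb R^{d+1}$ into $\mathbb R^d$, contrary to invariance of domain. Hence $L^0(\mathcal F')+\operatorname{span}U$, which defines the same regression as $L$, is finite-dimensional modulo $L^0(\mathcal F')$.

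### Appendix B: Proofs

*Proof of proposition 1.* Suppose that the specification defines $\mathcal M$. Its fields are cuts by *R.3*, and (a) follows from *R.1*. For (b), take the given $Q\in\mathcal M$ as base, and let $u\in L_j$ satisfy $E_Q(e^u\mid\mathcal F_{j+1})=1$. Then $\ell_{\mathcal F_i}(e^uQ,Q)$ equals $0$ for $i>j$ and $u$ for $i\le j$. As $L_j\subseteq L_i$ for $i\le j$, the measure $e^uQ$ satisfies (1).

Conversely, suppose that all the triples are links. By (a), every member of $\mathcal M$ satisfies (1). Let $P$ satisfy (1), and put

$$P_j=P\circ_{\mathcal F_j}Q,\qquad u_j=\ell_{\mathcal F_j}(P,Q)-\ell_{\mathcal F_{j+1}}(P,Q).$$

By (b), $e^{u_j}Q\in\mathcal M$. Moreover $P_k=Q$ and $P_j=P_{j+1}\circ_{\mathcal F_{j+1}}(e^{u_j}Q)$. Downward induction gives $P=P_0\in\mathcal M$. ∎

*Proof of theorem 4.* Write $u_\theta=\theta\cdot t-\kappa(\theta)$. A combination $\sum c_iu_{\theta_i}$ is $\mathcal F'$-measurable exactly when $\sum c_i\theta_i=0$.

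Suppose that $\mathcal F'$ is insubstantial. Then $K\cap L^0(\mathcal F')=L'$. Hence $K/L'$ embeds in the finite-dimensional space $L/L^0(\mathcal F')$, and $K$ is closed by *R.2*. We claim that

$$\ell_{\mathcal F}(P,Q)\in L\ \text{ and }\ \ell_{\mathcal F'}(P,Q)\in L'\quad\Longleftrightarrow\quad\ell_{\mathcal F}(P,Q)\in K .$$

Since $K\subseteq L$, either side implies that $\ell_{\mathcal F}(P,Q)-\ell_{\mathcal F'}(P,Q)=u_\theta$ for some $\theta$. As $u_\theta\in K$, the claim follows from $K\cap L^0(\mathcal F')=L'$. Thus the merged specification defines the same model.

Conversely, suppose that $(\mathcal F,\mathcal F'',\tilde K)$ is a link. Every $e^{u_\theta}Q$ is in $\mathcal M$, so $u_\theta\in\tilde K$ by (a). Let $\sum_{i=1}^rc_i\theta_i=0$, and put

$$g=\sum c_i\kappa(\theta_i)=-\sum c_iu_{\theta_i},\qquad w=\frac1{r+1}\sum u_{\theta_i}.$$

For small $\varepsilon>0$, both $w$ and $w+\varepsilon g$ are convex combinations of $0,u_{\theta_1},\ldots,u_{\theta_r}$. Their exponentials are therefore $Q$-integrable. Normalizing them given $\mathcal F''$ produces, by (b), two members $P$ and $\tilde P$ of $\mathcal M$.

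Now $\log(d\tilde P/dP)=\varepsilon g+h$ with $h\in L^0(\mathcal F'')$. This function is $\mathcal F'$-measurable, so it equals $\ell_{\mathcal F'}(\tilde P,P)$ and lies in $L'$. Hence $g\in L'$. ∎

*Proof of theorem 6.* By (1), $\mathcal M$ is defined in $\mathcal P$ by analytic equations. The parameter $\theta$ is a linear function of the ratios $\ell_{\mathcal F_j}(P,Q)$, so $\mathcal M$ is an embedded manifold with tangent spaces $T_\theta$.

For fixed $\mathcal H$, each of the two conditions in the theorem is the vanishing of analytic functions of $\theta$. It therefore holds either identically or only on a null set. There are finitely many fields, so it suffices to prove (i) and (ii) with the conditions required for all $\theta$.

(i) Write $E_\theta=E_{P_\theta}(\cdot\mid\mathcal H)$. The condition says that the orthogonal projections $\Pi_\theta$ and $E_\theta$ commute, or equivalently that $E_\theta T_\theta\subseteq T_\theta$.

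Suppose that $\mathcal H$ is a cut. If $R_s$ is a curve in $\mathcal M$ through $P_\theta$ with score $f$, then $R_s\circ_{\mathcal H}P_\theta$ is a curve in $\mathcal M$ with score $E_\theta f$. So the condition holds.

Conversely, identify $\mathcal P$ with the product of the set of marginals on $\mathcal H$ and the set of conditionals given $\mathcal H$. The two coordinate maps have differentials $E_\theta$ and $I-E_\theta$. Under the condition, their ranks $r_1$ and $r_2$ on $\mathcal M$ add up to $d$. Both ranks are lower semicontinuous, so both are constant.

By the constant rank theorem, a small open subset of $\mathcal M$ lies in a product of submanifolds of dimensions $r_1$ and $r_2$. The dimensions agree, so it is open in that product. Hence $P_\theta\circ_{\mathcal H}P_{\theta'}\in\mathcal M$ for a non-empty open set of pairs $(\theta,\theta')$. By analyticity this holds for all pairs.

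(ii) Suppose that $(\mathcal A,\mathcal H,L)$ is a link. By (a), all derivatives of $\log p_\theta$ lie in $L$. By (b), $u-E_\theta u\in T_\theta$ for every $u\in L$. Thus $L=T_\theta+L^0(\mathcal H)$, and by (i)

$$N_\theta\subseteq(I-\Pi_\theta)L^0(\mathcal H)\subseteq L^0(\mathcal H).$$

Conversely, assume both conditions, so that $\mathcal H$ is a cut. The space $T_\theta+L^0(\mathcal H)$ has constant dimension $r_2+\dim L^0(\mathcal H)$. It is spanned by smooth functions of $\theta$ whose derivatives remain in it. It is therefore a fixed space $L$, and integrating the scores gives (a).

For (b), fix $Q\in\mathcal M$ and let $Q_u=\exp\{u-\log E_Q(e^u\mid\mathcal H)\}Q$ for $u\in L$. If $u\equiv\ell_{\mathcal A}(P_\theta,Q)$ modulo $L^0(\mathcal H)$, then $Q_u=Q\circ_{\mathcal H}P_\theta\in\mathcal M$. The map from $\theta$ to the class of $\ell_{\mathcal A}(P_\theta,Q)$ in $L/L^0(\mathcal H)$ is a submersion. Hence $Q_u\in\mathcal M$ for all $u$ near $0$, and by analyticity for all $u\in L$. ∎

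*Proof of theorem 8.* Sufficiency. Let $(a,b)$ be covered, and let $E_0$ be the complement of the sets $E_i$. By (b), each of $S_a$ and $S$ is the direct sum of the span of the $1_{E_i}$, $i\geq1$, and a space of functions supported on $E_0$. The conditional model of $(X_a,X_b)$ given $X_C$ thus consists of two parts that vary independently.

- On $E_0$, the two variables are independent, with log-odds in the restrictions of $S_a$ and $S$.
- On each $E_i$, $i\ge1$, they have a single positive joint table. The only constraint is that each log-odds ratio, as a function of $x_C$, belongs to $D$.

The reversed network has the same description, so the reversal preserves the model.

Necessity. Fix a reference level $0$ for each variable. The *$v$-contrasts* of a function $f$ are the differences $f|_{x_v=i}-f|_{x_v=0}$. A function of $x_v$ and its predecessors belongs to $L_v$ exactly when its $v$-contrasts belong to $S_v$. Hence $L_v\cap\mathbb R^{A\cup\{v\}}$ is the logit regression with design $S_v\cap\mathbb R^A$.

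By theorem 7, equivalent logit networks are thus connected through logit networks, each transposition being a merging followed by a splitting. Consider one transposition, from designs $(S_a,S_b)$ to $(S'_b,S'_a)$, with merged space $K$. We show in three steps that it is the reversal of a covered pair.

1. *Every polynomial in members of $S_b$ lies in $L_a$, and every polynomial in members of $S'_a$ lies in $L'_b$.*

   For $\eta\in S_b$, give one level of $X_b$ the log-odds $z+s\eta$ and the others $0$. Up to a constant, $\kappa$ equals $\psi(z+s\eta)$, where $\psi(z)=\log(|\mathcal X_b|-1+e^z)$. By theorem 4, its derivatives of order at least two in $(z,s)$ lie in $L_a$. These include $\psi^{(m+1)}(z)\eta^m$ for every $m\ge1$. As $\psi$ is not a polynomial, all powers of $\eta$ lie in $L_a$, and polarization gives all products. The second assertion is symmetric.

2. *The designs have the required form.*

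   On a finite set, a function of finitely many members of $S_b$ is a polynomial in them. By step 1, the log-normalizing functions are thus absorbed in $L_a$ and $L'_b$, and theorem 4 gives

   $$K=L_a+S_b\otimes\mathbb R^b=L'_b+S'_a\otimes\mathbb R^a.$$

   So $S_b$ consists of the $b$-contrasts of $K$, and $S'_a$ of its $a$-contrasts. In particular $S'_b\subseteq S_b$. If $s\in S_b\cap\mathbb R^C$, then $s1_{\{x_b=i\}}\in K\cap\mathbb R^{C\cup\{b\}}=L'_b$. Hence $S'_b=S_b\cap\mathbb R^C$.

   Let $D$ be the span of the $a$-contrasts of the $b$-contrasts of $K$. It is spanned by the $a$-contrasts of $S_b$, and also by the $b$-contrasts of $S'_a$. For $\eta\in S'_a$ we have $\eta1_{\{x_a=i\}}\in K$ for every level $i$. Taking $b$-contrasts gives $D\otimes\mathbb R^a\subseteq S_b$, and so $D\subseteq S'_b$.

   Every $\eta\in S_b$ differs from $\eta|_{x_a=0}$ by a member of $D\otimes\mathbb R^a$. Therefore $S_b=S'_b+D\otimes\mathbb R^a$. By symmetry, $S'_a=S_a+D\otimes\mathbb R^b$ and $D\subseteq S_a$.

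3. *The sets $E_i$ exist.*

   Partition $\mathcal X_C$ by the joint values of the members of $S_a$. Let $E_1,\ldots,E_r$ be the cells on which some member of $D$ is non-zero. Each $1_{E_i}$ is a polynomial in members of $S_a\subseteq S'_a$. By step 1, $1_{E_i}\eta\in L'_b$ for all $\eta\in S'_a$. Taking $b$-contrasts gives $1_{E_i}D\subseteq S'_b$, and hence $1_{E_i}\in S'_b$.

   Symmetrically, the cells defined by $S'_b$ on which $D$ is non-zero have their indicators in $S_a$. The two families of cells partition the same set, and each cell of either family is a union of cells of the other. So the families coincide. This proves (a) and (b) of definition 6 with $S=S'_b$.

Finally, the model and the ordering determine the designs, so the last network in the sequence is the second given network. ∎

*Proof of proposition 2.* Let $X$ take the values $1,2,3$ with probabilities $3/7,3/7,1/7$. Given $X=1,2,3$, let the values $0,1,\ldots$ of $Y$ have probabilities proportional to

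$$(1,\lambda),\qquad(1,2\lambda),\qquad(1,3\lambda,2\lambda^2),$$

respectively, where $\lambda>0$. This is a chain model $\mathcal M$ with statistic $Y$.

Up to additive constants, the seven probabilities are combinations of $1/(1+\lambda)$ and $1/(1+2\lambda)$. The coefficients, multiplied by $7$, are as follows.

| $(x,y)$ | $(1,0)$ | $(1,1)$ | $(2,0)$ | $(2,1)$ | $(3,0)$ | $(3,1)$ | $(3,2)$ |
|---|---|---|---|---|---|---|---|
| $1/(1+\lambda)$ | 3 | −3 | 0 | 0 | −1 | 3 | −2 |
| $1/(1+2\lambda)$ | 0 | 0 | 3 | −3 | 2 | −3 | 1 |

An event has constant probability exactly when its columns sum to zero. Reducing modulo $3$ shows that it contains both or neither of $(3,0)$ and $(3,2)$. It follows that such an event is either determined by $X$, or is $E=\{(1,1),(2,0),(3,1)\}$, or is the complement of $E$.

We have $P(E)=3/7$. Let $\mathcal M'=\{P\in\mathcal P:P(E)=3/7\}$. This is a five-dimensional chain model with chain $\mathcal A\supset\sigma(E)\supset\mathcal O$, and it contains $\mathcal M$. It suffices to show that no specification of $\mathcal M$ has a proper extension inside $\mathcal M'$.

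Take a chain of $\mathcal M$, without repetitions. Exactly one regression has a parameter. No two of the seven probabilities are proportional as functions of $\lambda$, so this is the regression of $\mathcal A$ on $\mathcal F_1$. All events of $\mathcal F_1$ therefore have constant probability, and either $\mathcal F_1=\sigma(E)$ or $\mathcal F_1\subseteq\sigma(X)$.

The logarithms of probability ratios within cells of $\mathcal F_1$ must span a one-dimensional space modulo constants. In either case this space contains $\log\lambda$. Unless $\mathcal F_1=\sigma(X)$, it also contains a function involving $\log(1+\lambda)$ or $\log(1+2\lambda)$. Hence $\mathcal F_1=\sigma(X)$.

Consider an extension inside $\mathcal M'$. Any law $(w_1,w_2,w_3)$ of $X$ that it allows can be combined with every $\lambda$. Constancy of $P(E)$ forces $w_1=w_2=3w_3$, so the law of $X$ is unchanged.

Now let $f$ belong to the enlarged space for $Y$. Subtracting a function of $X$ and a multiple of $Y$, we may assume that $f(x,0)=0$ for all $x$ and $f(1,1)=0$. Put $\beta=f(2,1)$, $\gamma=f(3,1)$ and $\delta=f(3,2)$. After tilting by $sf$, the probability of $E$ is a rational function of $\lambda$ that must be constant. For small $s$, the contributions of $X=1$ and $X=2$ have distinct poles, and both must be cancelled by the contribution of $X=3$. Therefore

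$$1+3e^{s\gamma}\lambda+2e^{s\delta}\lambda^2=(1+\lambda)(1+2e^{s\beta}\lambda).$$

This gives $\delta=\beta$ and $3e^{s\gamma}=1+2e^{s\beta}$ for all small $s$. Differentiating at $0$ gives $3\gamma=2\beta$ and $3\gamma^2=2\beta^2$, so that $\beta=\gamma=\delta=0$. The extension is therefore $\mathcal M$ itself. ∎
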